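# Second-Order Efficiency of Binary Discrimination Methods for High Dimensional Data with a Geometric Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For data with an asymptotic geometric representation, Mean Difference (MD), Distance Weighted Discrimination (DWD), the Support Vector Machine (SVM) and Maximal Data Piling (MDP) have the same limiting angle with the difference of the population means. We determine which of them is best. Without assuming normality or independent coordinates, we show that their ranking is decided by the limiting angle and one index of the distribution, both for fixed sample sizes and for sample sizes of smaller order than the dimension. For balanced classes exactly four rankings occur, apart from ties, and DWD is never last. For Gaussian data DWD beats SVM whenever the covariance matrix has condition number at most 6, and this constant is sharp. For growing Gaussian samples we also obtain a lower bound for all methods that commute with rigid motions. The four methods generically miss it, and an explicit rule without tuning parameters attains it. The same second-order terms change the probabilities of misclassification by constant factors.

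## 1 Introduction

Hall et al. (2005), Ahn et al. (2007) and Qiao et al. (2010) gave conditions under which high dimension, low sample size (HDLSS) data are close to the vertices of a regular simplex. On such a configuration very different classifiers agree. Bolivar-Cime and Marron (2013) proved, for Gaussian data, that the normal vectors of MD, SVM, DWD (Marron et al. (2007)) and MDP (Ahn and Marron (2010)) have a common limiting angle with the difference $v$ of the population means. Bolivar-Cime and Cordova-Rodriguez (2018) extended this to general data with a geometric representation.

These theorems cannot say which method to use. In the simulations of the last paper MD is usually best, followed by DWD, SVM and MDP, although DWD sometimes has a smaller error rate than MD. Moreover, DWD was invented in order to improve on SVM for HDLSS data, and a common limit neither confirms nor refutes that it does so.

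Later work for fixed sample sizes concerns the bias of the intercept (Nakayama et al. (2017), Egashira et al. (2021)) or strong spikes, which destroy the simplex (Chang et al. (2021), Nakayama (2026)). Hsu et al. (2021) give conditions under which every observation is a support vector. When the sample size is proportional to the dimension, limits are known through systems of equations (Dobriban and Wager (2018), Kammoun and Alouini (2020)). In that regime Mai and Liao (2019) show that tuned ridge least squares is optimal among ridge-penalized smooth convex losses, with infinite penalty being best for spherical data. Huang and Yang (2019) compare DWD and SVM by solving replica equations numerically. We know of no earlier explicit criterion that ranks the four methods.

In the present paper we obtain such a criterion. To the required accuracy, the four normal vectors lie on the line through MD and MDP, and the angle with $v$ is a quadratic function along that line. We locate each method and the minimum of the quadratic. For Gaussian data we then show that no method which commutes with rigid motions, on the line or off it, improves on this minimum.

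Comparing first-order equivalent procedures through the next term is the idea of Hodges and Lehmann (1970). Families of directions joining MD and MDP appear in Lee et al. (2013) and Jung (2018), and Chételat and Wells (2012) shrink a sample mean inside the span of the residuals. Our rule uses the shrinkage factor of James and Stein (1961) and an estimator of Bai and Saranadasa (1996).

Section 2 describes the data and the methods. Section 3 contains the results on normal vectors, and Section 4 those on misclassification. In Section 5 we evaluate them in the simulation settings mentioned above. Proofs are in Section 6 and conclusions in Section 7.

## 2 Geometric representation and the four methods

### 2.1 Fixed and growing sample sizes

Let $Z_1,\dots,Z_N$, $N=m+n$, be independent copies of a $d$-dimensional vector $Z$ with mean zero and covariance matrix $\Sigma$. The class $C_+$ consists of $x_i=Z_i+v$, $i\le m$, with labels $y_i=1$. The class $C_-$ consists of $x_i=Z_i$, $i>m$, with labels $y_i=-1$. Let $u=\overline X-\overline Y$ be the difference of the class means. Limits are taken as $d\to\infty$. Put $\gamma=1/m+1/n$, $k=N-2$ and
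$$
s_j=\operatorname{tr}\Sigma^j,\qquad a_j=v^\top\Sigma^jv,\qquad U_j=E(u^\top\Sigma^ju)=a_j+\gamma s_{j+1},\qquad \nu=\operatorname{var}\|Z\|^2 .
$$
We always assume
$$
\frac{a_0}{\gamma s_1}\longrightarrow\cot^2\theta,\qquad 0<\theta<\frac\pi2. \tag{1}
$$
If $m,n$ are fixed, $s_1\sim\sigma^2d$ and $\|v\|\sim cd^{1/2}$, then $\theta=\arccos\big(c/(\gamma\sigma^2+c^2)^{1/2}\big)$ is the common limit found by Bolivar-Cime and Cordova-Rodriguez (2018). We consider two settings.

**Setting I.** The sizes $m,n\ge2$ are fixed. With
$$
\zeta_{ij}=\frac{\big|\|Z_i\|^2-s_1\big|+|\langle Z_i,Z_j\rangle|+|\langle Z_i,v\rangle|}{s_1},\qquad \omega^2=\frac{\nu+s_2+a_1}{s_1^2},
$$
we have $\omega\to0$ and $E[\zeta_{12}^2\mathbf 1\{\zeta_{12}>\tau\}]=o(\omega^2)$ for every $\tau>0$.

The first requirement is the mean square form of the hypotheses of that paper. The second prevents rare samples far from the simplex from deciding the comparison, and it follows from $E\zeta_{12}^4=O(\omega^4)$. Both hold for Gaussian data with $s_2/s_1^2\to0$. They also hold if $s_1\asymp d$ and $Z$ consists of independent blocks of bounded size with bounded eighth moments.

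**Setting II.** We have $m=n\to\infty$, $n=o(d)$, and:

(a) The eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$, $E\langle Z,x\rangle^4\le C\|x\|^4$ for all $x$, and $\nu=o(nd)$.

(b) The matrix $(\langle Z_i,Z_j\rangle/s_1)_{i,j\le N}-I_N$ tends to zero in operator norm, in probability.

Condition (b) is the geometric representation for a growing sample. It follows from (a) when $n=o(d^{1/2})$, since the expected squared Frobenius norm is at most $(N\nu+N^2s_2)/s_1^2$. For Gaussian data satisfying (a) it holds for all $n=o(d)$, by the standard bound $O_P((N/d)^{1/2})$.

### 2.2 The normal vectors

Let $\mathcal C\subset\mathbb R^N$ be the $k$-dimensional space of vectors that sum to zero within each class, and let $P$ be the orthogonal projection onto it. Define $R:\mathcal C\to\mathbb R^d$ and its associated statistics by
$$
R\delta=\sum_i\delta_iy_ix_i=\sum_i\delta_iy_iZ_i,\qquad G=R^\top R,\qquad \eta=R^\top u,\qquad \varepsilon=R^\top v .
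$$
Subscripts $\pm$ denote the parts of a vector belonging to the two classes, and $n_+=m$, $n_-=n$. Let $p_i^0=1/n_\pm$ for $i$ in $C_\pm$. Each normal vector can be written as $w=u+R\delta$.

- MD has $\delta=0$.
- MDP has $\delta=-G^{-1}\eta$. We call this normal vector $w_P$.
- SVM joins the closest points of the two convex hulls, so $\delta$ minimizes $\|u+R\delta\|$ subject to $p^0+\delta\ge0$.
- $\mathrm{DWD}_q$, $q>0$, minimizes $\sum_ir_i^{-q}$ over separating hyperplanes, where $r_i$ is the distance from $x_i$ to the hyperplane (see Wang and Zou (2018)). The usual DWD is the case $q=1$.

Thus we use the versions for separable data. If the observations are affinely dependent, which has probability tending to zero, the normal vectors may be defined arbitrarily.

## 3 Asymptotic behavior of the normal vectors

### 3.1 The ranking of the methods

Let $m=n$ and define
$$
\kappa_d=\frac{a_0}{a_1s_1}\Big(s_2+\frac{\nu-2s_2}{2n}\Big),\qquad
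D_d=\frac{k\cot\theta}{2s_1U_0}\Big(U_1+\frac{\nu-2s_2}{n^2}\Big). \tag{2}
$$
Passing to a subsequence, we assume $\kappa_d\to\kappa\in[0,\infty]$. Gaussian data have $\nu=2s_2$, so that
$$
\kappa_d=\frac{\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma}{v^\top\Sigma v/\|v\|^2}.
$$
This compares the variance along a typical noise vector with the variance along $v$. We have $D_d\asymp\omega^2$ in Setting I and $D_d\asymp n/d$ in Setting II. Finally, put
$$
T(x)=1-\frac1{\cos^2\theta+x\sin^2\theta},\qquad t^*=T(\kappa).
$$

**Theorem 3.1** *Let $m=n$. Put $t=0$ for MD, $t=T(q+2)$ for $\mathrm{DWD}_q$, and $t=1$ for SVM and MDP. If $w$ is the normal vector of the method, then*
$$
\frac{\operatorname{Angle}(w,v)-\operatorname{Angle}(u,v)}{D_d} \tag{3}
$$
*has expectation converging to $(t-t^*)^2-t^{*2}$ in Setting I, and converges in probability to the same number in Setting II.*

We say that method A *beats* method B, written $A\prec B$, if its limit in (3) is smaller. In Setting I this implies a smaller mean angle for all large $d$. In Setting II it implies a smaller angle with probability tending to one. SVM and MDP are tied at this order.

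**Corollary 3.1** *Let $m=n$ and*
$$
\kappa_1=1+\frac1{1+\sin^2\theta},\qquad \kappa_2=2+\cot^2\theta,\qquad \kappa_3=6+\cot^2\theta .
$$
*In both settings the methods are ranked as follows.*

| Index | Ranking |
|---|---|
| $\kappa<\kappa_1$ | MD $\prec$ DWD $\prec$ SVM, MDP |
| $\kappa_1<\kappa<\kappa_2$ | DWD $\prec$ MD $\prec$ SVM, MDP |
| $\kappa_2<\kappa<\kappa_3$ | DWD $\prec$ SVM, MDP $\prec$ MD |
| $\kappa_3<\kappa$ | SVM, MDP $\prec$ DWD $\prec$ MD |

*For Gaussian data whose covariance matrix has condition number at most $M$, MD beats DWD if $M\le3/2$, MD beats SVM if $M\le2$, and DWD beats SVM if $M\le6$. None of these three constants can be increased.*

**Remark 3.1** Heavy tails act like anisotropy. If the entries of $Z$ are independent and standardized with fourth moment $\mu_4$, then $\kappa=1+(\mu_4-3)/(2n)$ in Setting I. Hence all four rankings occur even with $\Sigma=I_d$. For $m\ne n$ the mean angles are given by (6) and (9) below, and they also involve the skewness of $Z$.

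### 3.2 An optimal method

Call a measurable rule for choosing a unit normal vector *equivariant* if replacing every $x_i$ by $Ox_i+z$, with $O$ orthogonal, replaces $w$ by $Ow$. All the methods above are equivariant. So is any method whose direction is uniquely determined by a margin loss, a Euclidean penalty and a free intercept, also when it is tuned by cross-validation. Define
$$
\hat s_1=\frac{\operatorname{tr}G}{k},\qquad
\hat s_2=\frac{\|G-\hat s_1I\|_F^2}{(k-1)(k+2)},\qquad
\hat t=1-\frac{1-k\gamma\hat s_2/\|\eta\|^2}{1-\gamma\hat s_1/\|u\|^2},
$$
and $\hat w=(1-\hat t)u+\hat t\,w_P$. The direction of $\hat w$ is equivariant and depends only on the data.

**Theorem 3.2** *Assume Setting II.*

*(i) For $w=\hat w$, the ratio (3) converges in probability to $-t^{*2}$. In particular $\hat w$ beats all of MD, DWD, SVM and MDP unless $\kappa\in\{1,3\}$.*

*(ii) If the data are Gaussian, then for every sequence of equivariant rules and every $\tau>0$, the probability that (3) is less than $-t^{*2}-\tau$ tends to zero. This holds even if the rules are selected with knowledge of $v$ and $\Sigma$.*

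Thus MD attains the bound exactly when $\kappa=1$, DWD exactly when $\kappa=3$, and SVM and MDP never do. When $\kappa>2$ the optimal exponent for generalized DWD is $q=\kappa-2$, whatever the value of $\theta$.

Part (ii) rests on a reduction to the normal means problem. The excess angle of a rule is governed by the squared error of an associated estimator of the unobserved vector $\varepsilon$. The method with position $t$ corresponds to the linear estimator $(1-t)\cos^2\theta\,\eta$. In particular, complete data piling corresponds to estimating $\varepsilon$ by zero.

### 3.3 A deterministic expansion

Both theorems use the next lemma. For $\mathrm{DWD}_q$ put $\rho=1/(q+1)$ and
$$
t_\pm=\Big[1+\frac{\rho\,U_0\,n_\pm^{1+\rho}}{s_1(m^\rho+n^\rho)}\Big]^{-1}. \tag{4}
$$
If $m=n$ this converges to $T(q+2)$. Put $t_\pm=0$ for MD and $t_\pm=1$ for SVM and MDP. For a vector $(1-t)u+tw_P$ with $t$ bounded, put $t_\pm=t$.

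**Lemma 3.1** *Consider a sequence of nonrandom data sets with $m\asymp n$, satisfying (1) and*
$$
\|G/s_1-I\|\to0,\qquad \|u\|^2/U_0\to1,\qquad \langle u,v\rangle/a_0\to1 .
$$
*Suppose there are $h>0$ and $\eta'\in\mathcal C$ such that*
$$
Nh^2/s_1^2\to0,\quad \|\eta\|+\|\varepsilon\|=O(h),\quad \|\eta-\eta'\|=o(h),\quad N\|\eta'\|_\infty/s_1\to0 .
$$
*Then each of these methods has a normal vector $w=u+R\delta$ with*
$$
\|s_1\delta_\pm+t_\pm\eta_\pm\|=o(h), \tag{5}
$$
*and $\operatorname{Angle}(w,v)-\operatorname{Angle}(u,v)$ equals*
$$
\frac{\cot\theta}{s_1}\sum_\pm\Big[t_\pm\frac{\langle\eta_\pm,\varepsilon_\pm\rangle}{a_0}-\Big(t_\pm-\frac{t_\pm^2}2\Big)\frac{\|\eta_\pm\|^2}{U_0}\Big]+o\Big(\frac{Nh^2}{s_1^2}\Big). \tag{6}
$$

## 4 Asymptotic properties of the probabilities of misclassification

Let $e_\pm(w)$ be the probability, given the training data, that a new observation from $C_\pm$ is misclassified. SVM and $\mathrm{DWD}_q$ use their own intercepts. The hyperplanes of MD and MDP pass through $(\overline X+\overline Y)/2$. Define
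$$
t_d^\circ=\frac{s_1}{s_2}\Big(\frac{U_2}{U_1}-\frac{a_1}{a_0}\Big),\qquad
\Lambda=\frac{\kappa\cos^2\theta\cot^2\theta}{2(\cos^2\theta+\kappa\sin^2\theta)} .
$$

**Theorem 4.1** *Assume Setting II with Gaussian data, and let $w$ and $t$ be as in Theorem 3.1. Then $e_\pm(w)\to0$ in probability, and*
$$
\log\frac{e_\pm(w)}{e_\pm(u)}=\Lambda\big[(t-t_d^\circ)^2-t_d^{\circ2}\big]+o_P(1).
$$

So the error rates differ by constant factors, although the angles have a common limit. For example, let $\Sigma=I_d$ and $\cot^2\theta=10$. Then $t_d^\circ=0$, $\Lambda=50/11$, and DWD has $t=2/13$. In the limit DWD makes about $1.11$ times as many errors as MD, while SVM and MDP make about $94$ times as many.

The error rates are ranked by distance from $t_d^\circ$, so DWD is again never last. Since $t_d^\circ$ and $t^*$ differ in general, the two criteria can select different methods.

## 5 Application to earlier simulation settings

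Bolivar-Cime and Cordova-Rodriguez (2018) take $m=n=20$ and form $Z$ from $d/2$ independent pairs $(z,\,z^2+z-1)$, with $z$ standard normal. This is Setting I with $s_1=2d$ and $s_2=6d$. The squared norm of a pair is $z^4+2z^3-2z+1$, which has variance $136$. Hence $\nu=68d$ and $\kappa=3.7\,a_0/a_1$. Theorem 3.1 gives the following limits of $d\,E[\operatorname{Angle}(w,v)-\operatorname{Angle}(u,v)]$.

| $v$ | $\kappa$ | $\cot^2\theta$ | DWD | SVM, MDP |
|---|---|---|---|---|
| $0.5\,\mathbf 1_d$ | $37/30$ | $1.25$ | $4.7$ | $28.6$ |
| $\mathbf 1_d$ | $37/30$ | $5$ | $2.9$ | $61.2$ |
| $(d^{1/2},0,\dots,0)^\top$ | $3.7$ | $5$ | $-2.9$ | $11.7$ |

Thus MD and DWD are close and the other two methods are clearly behind, as those authors observed. MD is best for every fixed positive multiple of $\mathbf 1_d$, and DWD is best for the sparse vector.

Consider also Gaussian data in Setting II with the same covariance matrix and $v$ proportional to $\mathbf 1_d$. Then $t^*=0$ and $t_d^\circ=1/9$. If $\sin^2\theta<1/7$, MD has the smaller angle and DWD the smaller error rate. This is the kind of disagreement reported in their study.

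## 6 Technical details

We write $C$ for constants that do not depend on $d$. By (1), $a_0\asymp U_0\asymp s_1/N$.

### 6.1 Proof of Lemma 3.1

We have $\|w_P\|^2=\|u\|^2-\eta^\top G^{-1}\eta\sim U_0$. So eventually the data are affinely independent, hence separable, and $G\ge(s_1/2)I$. Formula (5) is immediate for $(1-t)u+tw_P$, which includes MD and MDP. For the other methods let $\delta'_\pm=-t_\pm\eta'_\pm/s_1$. Then $\delta'\in\mathcal C$ and $N\|\delta'\|_\infty\to0$, so eventually $p^0+\delta'>0$.

*SVM.* Since $\delta'$ is feasible, $\langle\eta+G\delta,\delta'-\delta\rangle\ge0$. Therefore
$$
\tfrac12s_1\|\delta'-\delta\|^2\le\langle\eta+G\delta',\delta'-\delta\rangle .
$$
As $\|\eta+G\delta'\|=o(h)$, we obtain (5).

*$\mathrm{DWD}_q$.* The Lagrange conditions say that $\sum_iy_ir_i^{-q-1}=0$ and that the normal vector is a positive multiple of $\sum_iy_ir_i^{-q-1}x_i$. Hence there are weights $p_i\propto r_i^{-q-1}$ that sum to one in each class, and we may take $w=u+R\delta$ with $\delta=p-p^0$. From now on let $r_i=y_i(\langle w,x_i\rangle+b)$ denote the margins for this scaling of $w$. Then
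$$
r_i=Kp_i^{-\rho},\qquad K=\frac{\|w\|^2}{\sum_ip_i^{1-\rho}},\qquad Pr=R^\top w=\eta+G\delta, \tag{7}
$$
where the value of $K$ follows from $\sum_ip_ir_i=\|w\|^2$.

Let $f(\delta)_i=(p_i^0)^{-\rho}-(p_i^0+\delta_i)^{-\rho}$. Each coordinate is increasing in $\delta_i$ and vanishes at zero. By (7),
$$
G\delta+KPf(\delta)=-\eta. \tag{8}
$$
The inner product with $\delta$ gives $\|\delta\|\le2\|\eta\|/s_1$. It follows that $\|w\|^2\sim U_0$. Also
$$
\sum_i|p_i^{1-\rho}-(p_i^0)^{1-\rho}|\le\sum_i(p_i^0)^{-\rho}|\delta_i|\le N^{\rho+1/2}\|\delta\|=o(N^\rho).
$$
Hence $K\sim U_0/(m^\rho+n^\rho)$.

Since $N\|\delta'\|_\infty\to0$, we have $f(\delta')_i=\rho n_\pm^{1+\rho}\delta'_i(1+o(1))$ uniformly in $i$. By the definition (4), $\|G\delta'+KPf(\delta')+\eta\|=o(h)$. Subtract (8), take the inner product with $\delta'-\delta$, and use the monotonicity of $f$. This gives $s_1\|\delta'-\delta\|=o(h)$, and (5) follows.

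*The angle.* We have
$$
\cos\operatorname{Angle}(w,v)=\frac{\langle u,v\rangle+\langle\delta,\varepsilon\rangle}{\|v\|\,(\|u\|^2+2\langle\delta,\eta\rangle+\delta^\top G\delta)^{1/2}} .
$$
The terms containing $\delta$ are of relative size $O(Nh^2/s_1^2)$. Therefore
$$
\log\frac{\cos\operatorname{Angle}(w,v)}{\cos\operatorname{Angle}(u,v)}
=\frac{\langle\delta,\varepsilon\rangle}{a_0}-\frac{2\langle\delta,\eta\rangle+s_1\|\delta\|^2}{2U_0}+o\Big(\frac{Nh^2}{s_1^2}\Big).
$$
Now $\operatorname{Angle}(u,v)\to\theta$ and the derivative of $\log\cos$ at $\theta$ is $-\tan\theta$. Substituting (5) gives (6). ∎

### 6.2 Proof of Theorem 3.1

#### 6.2.1 Setting I

Let $\Xi=\max_{i\ne j}\zeta_{ij}$. Then $E\Xi^2\le C\omega^2$ and $E[\Xi^2\mathbf 1\{\Xi>\tau\}]=o(\omega^2)$ for each $\tau>0$. Since $P$ annihilates vectors that are constant within classes, each of
$$
\|G-s_1I\|,\quad\|\eta\|,\quad\|\varepsilon\|,\quad\big|\|u\|^2-U_0\big|,\quad|\langle u,v\rangle-a_0|
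$$
is at most $Cs_1\Xi$. If $\Xi=0$, all the normal vectors equal $u$. Otherwise Lemma 3.1 applies, with $h=s_1\Xi$ and $\eta'=\eta$, to any sequence of samples along which $\Xi\to0$.

Consequently, for each $\alpha>0$ there is $\tau>0$ such that, for large $d$, the remainder in (6) is at most $\alpha\Xi^2$ in absolute value on $\{\Xi\le\tau\}$. On $\{\Xi>\tau\}$ it is at most $\pi+C\Xi^2\le(\pi/\tau^2+C)\Xi^2$. Its expectation is therefore $o(\omega^2)$.

It remains to compute the expectation of the main term. By exchangeability, $E\|\eta_+\|^2=\frac{m-1}2E(\eta_1-\eta_2)^2$, and similarly for $\langle\eta_+,\varepsilon_+\rangle$. We have $\varepsilon_1-\varepsilon_2=\langle Z_1-Z_2,v\rangle$ and
$$
\eta_1-\eta_2=\langle Z_1-Z_2,v\rangle+\frac{\|Z_1\|^2-\|Z_2\|^2}m+\Big\langle Z_1-Z_2,\ \frac1m\sum_{i=3}^mZ_i-\overline Y\Big\rangle .
$$
The last term has conditional mean zero given $Z_1,Z_2$, and variance $2(\gamma-2/m^2)s_2$. In the other class the middle term has the opposite sign relative to the first. With $\mu_3=E[\langle Z,v\rangle\|Z\|^2]$ we obtain
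$$
\begin{aligned}
E\|\eta_\pm\|^2&=(n_\pm-1)\Big(U_1\pm\frac{2\mu_3}{n_\pm}+\frac{\nu-2s_2}{n_\pm^2}\Big),\\
E\langle\eta_\pm,\varepsilon_\pm\rangle&=(n_\pm-1)\Big(a_1\pm\frac{\mu_3}{n_\pm}\Big).
\end{aligned} \tag{9}
$$

For $m=n$ the terms in $\mu_3$ cancel in (6). By (1) and (2),
$$
\frac{a_1U_0}{a_0\,[U_1+(\nu-2s_2)/n^2]}\longrightarrow1-t^*. \tag{10}
$$
The bracket equals $a_1+[2(n-1)s_2+\nu]/n^2$, so $D_d\asymp\omega^2$. The expectation of (6) is thus
$$
D_d\,[2t(1-t^*)-2t+t^2+o(1)]=D_d\,[(t-t^*)^2-t^{*2}+o(1)].
$$

#### 6.2.2 Setting II

Here $a_j\asymp U_j\asymp d/n$, $E\|Z\|^4\le Cd^2$ and $E\langle Z_1,Z_2\rangle^4\le Cd^2$. For a symmetric matrix $A$ of bounded norm, expanding $u=v+n^{-1}\sum_iy_iZ_i$ gives
$$
\operatorname{var}(u^\top Au)+\operatorname{var}(u^\top Av)\le C\Big(\frac d{n^2}+\frac{d^2}{n^3}\Big)=o\Big(\frac{d^2}{n^2}\Big). \tag{11}
$$
Together with (b), this gives the first three hypotheses of Lemma 3.1 in probability.

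Let $u_i$ and $u_{ij}$ be $u$ with the indicated noise summands removed. They also satisfy (11). Put $\xi_i=y_i\langle Z_i,u_i\rangle$ and $\tilde\xi_i=y_i\langle Z_i,v\rangle$. Then $\varepsilon=P\tilde\xi$ and
$$
E\|\eta-P\xi\|^2\le N\nu/n^2=o(d).
$$
The $L^4$ norms of $\xi_i$ and $\tilde\xi_i$ are $O((d/n)^{1/2})$.

For $i\ne j$, replacing $u_i$ and $u_j$ by $u_{ij}$ changes $\xi_i$ and $\xi_j$ by $O(d^{1/2}/n)$ in $L^4$. After this replacement, $(\xi_i,\tilde\xi_i)$ and $(\xi_j,\tilde\xi_j)$ are independent and centered given $u_{ij}$. By (11), the conditional expectations of $\xi_i^2$, $\xi_i\tilde\xi_i$ and $\tilde\xi_i^2$ are $U_1$, $a_1$ and $a_1$, up to $o(d/n)$ in $L^2$. Chebyshev's inequality, applied to the class averages of $\xi_i$, $\tilde\xi_i$ and their products, now gives
$$
\|\eta_\pm\|^2=nU_1+o_P(d),\quad
\langle\eta_\pm,\varepsilon_\pm\rangle=na_1+o_P(d),\quad
\|\varepsilon_\pm\|^2=na_1+o_P(d). \tag{12}
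$$

Let $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le(d/n)^{3/4}\}$ and $\eta'=P\xi'$. The fourth moment bound gives $\|\eta-\eta'\|=o_P(d^{1/2})$. Also $N\|\eta'\|_\infty/s_1\le C(n/d)^{1/4}$. Hence Lemma 3.1 applies with $h=d^{1/2}$, along almost surely convergent subsequences. Inserting (12) and (10) in (6) completes the proof. ∎

### 6.3 Proof of Corollary 3.1

The methods are ordered by $|t-t^*|$. With $S=\sin^2\theta$, DWD has $t=2S/(1+2S)$, and $1-t^*=1/(1+(\kappa-1)S)$. The order changes when $t^*$ crosses $t/2$, $1/2$ and $(1+t)/2$. These crossings occur when $(\kappa-1)S$ equals $S/(1+S)$, $1$ and $1+4S$, that is, at $\kappa_1$, $\kappa_2$ and $\kappa_3$.

For Gaussian data $\kappa\le M$, while $\kappa_1>3/2$, $\kappa_2>2$ and $\kappa_3>6$. Conversely, $\Sigma=\operatorname{diag}(1/M,1,\dots,1)$ with $v$ along the first axis gives $\kappa=M$, and the three thresholds tend to $3/2$, $2$ and $6$ as $\theta\to\pi/2$. ∎

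### 6.4 Proof of Theorem 3.2

#### 6.4.1 Part (i)

On $\mathcal C$ write $G-s_1I=P(\Delta+Q)P$. Here $\Delta$ is diagonal with entries $\|Z_i\|^2-s_1$, and $Q$ has zero diagonal and off-diagonal entries $y_iy_j\langle Z_i,Z_j\rangle$.

We have $E\|\Delta\|_F^2=N\nu=o(N^2d)$. Entries of $Q$ with disjoint indices are independent and have fourth moments $O(d^2)$, so $\|Q\|_F^2=N^2s_2(1+o_P(1))$. For a fixed unit vector $e$ we have $E\|Qe\|^2\le Ns_2$. Since $I-P$ has rank two, both $\|Q-PQP\|_F$ and $\operatorname{tr}(PQP)=-\operatorname{tr}(Q(I-P))$ are $O_P((Nd)^{1/2})$. It follows that $\hat s_2/s_2\to1$ in probability.

Also $\hat s_1/s_1\to1$ by (b). By (10)–(12),
$$
\hat t=1-\frac{a_1/U_1}{a_0/U_0}+o_P(1)=t^*+o_P(1).
$$
Lemma 3.1 and (12) now give the limit $-t^{*2}$. In Setting II $\kappa$ is finite, so $t^*<1$. Moreover $t^*=0$ only if $\kappa=1$, and $t^*=T(3)$ only if $\kappa=3$. ∎

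#### 6.4.2 A bound for estimating $\varepsilon$

Let the data be Gaussian and put $\sigma_u^2=a_1-(u^\top\Sigma v)^2/(u^\top\Sigma u)$. We claim that for any measurable functions $\hat\varepsilon=\hat\varepsilon_d$ and any $0<\alpha<1$,
$$
\Pr\big\{\|\hat\varepsilon(u,\eta,G)-\varepsilon\|^2\le(1-\alpha)k\sigma_u^2\big\}\longrightarrow0. \tag{13}
$$

In an orthonormal basis of $\mathcal C$ we have $R=\Sigma^{1/2}g$, where $g$ is a $d\times k$ standard Gaussian matrix independent of $u$. Let $\mathcal E$ be the span of $\Sigma^{1/2}u$ and $\Sigma^{1/2}v$. For a subspace $\mathcal H$, write $g_{\mathcal H}$ for the projection of the columns of $g$ onto it. Define
$$
G^0=(g-g_{\mathcal E})^\top\Sigma\,(g-g_{\mathcal E}).
$$
Given $u$, the pair $(\varepsilon,\eta)$ depends only on $g_{\mathcal E}$, so it is independent of $G^0$. Given $(u,\eta,G^0)$, the vector $\varepsilon$ is therefore Gaussian with covariance matrix $\sigma_u^2I_k$. A ball has the largest Gaussian measure when it is centered at the mean. Hence
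$$
\Pr\big\{\|\hat\varepsilon(u,\eta,G^0)-\varepsilon\|^2\le(1-\alpha)k\sigma_u^2\big\}\le\Pr\{\chi_k^2\le(1-\alpha)k\}\le e^{-\alpha^2k/4}. \tag{14}
$$

To replace $G^0$ by $G$, we find a Wishart matrix that is a summand of both. Compress $\Sigma$ to $(\mathcal E+\Sigma\mathcal E)^\perp$, which has dimension at least $d-4$, and let $\lambda$ be a median eigenvalue of the compression. Pair the eigenvectors of the $j$th largest and $j$th smallest eigenvalues. In the plane of each pair choose a unit vector $x$ with $x^\top\Sigma x=\lambda$. This classical construction gives a space $\mathcal F$ of dimension at least $(d-5)/2$ on which $x^\top\Sigma x'=\lambda\langle x,x'\rangle$.

Let $g'=g-g_{\mathcal E}-g_{\mathcal F}$. Since $k=o(d)$, we can choose, measurably in $(u,g')$, a subspace $\mathcal F'\subset\mathcal F$ of dimension $d'=\lfloor d/3\rfloor$ orthogonal to the columns of $\Sigma g'$. Let $\mathcal A$ be the $\sigma$-field generated by $u$, $g_{\mathcal E}$, $g'$ and $g_{\mathcal F}-g_{\mathcal F'}$. The matrix $W=g_{\mathcal F'}^\top g_{\mathcal F'}$ is independent of $\mathcal A$, with Wishart density
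$$
\varphi(W)\propto(\det W)^{(d'-k-1)/2}e^{-\operatorname{tr}W/2}.
$$
All cross terms involving $g_{\mathcal F'}$ vanish. Therefore
$$
G^0=\lambda W+B,\qquad G=\lambda(W+J)+B,
$$
where $B$ and $J$ are $\mathcal A$-measurable.

Given $u$, we have $\lambda J=g^\top Ag$ for a symmetric matrix $A$ of bounded norm and rank at most four. So the nuclear norm of $J$ is $O_P(k)$. Since $\|W/d'-I\|=o_P(1)$, the matrix $W+J$ is positive definite with probability tending to one, and
$$
\log\frac{\varphi(W+J)}{\varphi(W)}=\frac{d'-k-1}2\log\det(I+W^{-1}J)-\frac{\operatorname{tr}J}2=o_P(k)+O_P(k^2/d)=o_P(k).
$$

For any Borel set $\mathcal S$ of matrices, which may depend on $\mathcal A$, a translation of the variable of integration gives
$$
\Pr\{W+J\in\mathcal S,\ \varphi(W)\le e^{\alpha^2k/8}\varphi(W+J)\mid\mathcal A\}\le e^{\alpha^2k/8}\Pr\{W\in\mathcal S\mid\mathcal A\}.
$$
The variables $u,\eta,\varepsilon$ are $\mathcal A$-measurable. By (14), the probability in (13) is thus at most $e^{-\alpha^2k/8}+o(1)$. This proves the claim.

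#### 6.4.3 Part (ii)

Let $w$ be an equivariant unit vector, and let $\mathcal L$ be the span of $u$ and the range of $R$. Reflection in the affine hull of the data fixes the data, so $w\in\mathcal L$. Two data sets with the same $(\|u\|^2,\eta,G)$ differ by a rigid motion. Hence $\pi(w)=G^{-1/2}R^\top w$ is a function of $(\|u\|^2,\eta,G)$. The map $\pi$ gives orthonormal coordinates of the projection onto the range of $R$.

Write the projection of $v$ onto $\mathcal L$ as $\ell w^*$, with $\ell\ge0$ and $\|w^*\|=1$. Then
$$
\cos\operatorname{Angle}(w,v)=\frac\ell{\|v\|}\Big(1-\frac{\|w-w^*\|^2}2\Big). \tag{15}
$$
By (11) and (12), $\langle v,w_P\rangle=a_0(1+o_P(1))$ and
$$
\ell^2=\frac{\langle v,w_P\rangle^2}{\|w_P\|^2}+\varepsilon^\top G^{-1}\varepsilon=\frac{a_0^2}{U_0}(1+o_P(1)).
$$
Put $H=(s_1U_0)^{1/2}\cos^2\theta$ and $\bar u=u/\|u\|$. Up to errors of norm $o_P((n/d)^{1/2})$,
$$
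\pi(w^*)=\varepsilon/H,\qquad \pi(\bar u)=\cos^2\theta\,\eta/H .
$$

We have $\|w-w^*\|\ge\|\pi(w)-\pi(w^*)\|$. Apply (13) to $\hat\varepsilon=H\pi(w)$, and note that $\sigma_u^2=a_1-a_1^2/U_1+o_P(d/n)$. Since $\alpha$ is arbitrary,
$$
\|w-w^*\|^2\ge\frac k{H^2}\Big(a_1-\frac{a_1^2}{U_1}\Big)-o_P(n/d).
$$

The components of $\bar u$ and $w^*$ along $w_P$ are both $1-O_P(n/d)$. By (10), $a_1/U_1\to(1-t^*)\cos^2\theta$. Hence (12) gives
$$
\|\bar u-w^*\|^2=\frac k{H^2}\Big(a_1-\frac{a_1^2}{U_1}+U_1t^{*2}\cos^4\theta\Big)+o_P(n/d).
$$

Applying (15) to $w$ and to $\bar u$, we get
$$
\frac{\cos\operatorname{Angle}(w,v)}{\cos\operatorname{Angle}(u,v)}\le1+\frac{kU_1t^{*2}}{2s_1U_0}+o_P(n/d)=1+D_d\tan\theta\,(t^{*2}+o_P(1)).
$$
Since $\operatorname{Angle}(u,v)\to\theta$ in probability, it follows that $\operatorname{Angle}(w,v)\ge\operatorname{Angle}(u,v)-D_d(t^{*2}+o_P(1))$. ∎

### 6.5 Proof of Theorem 4.1

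We scale the normal vectors as $w=u+R\delta$. By Section 6.2.2,
$$
\|\delta+t\eta/s_1\|=o_P(d^{-1/2}). \tag{16}
$$

*The intercepts.* Let $\bar r_\pm$ be the class averages of the margins $r_i=y_i(\langle w,x_i\rangle+b)$. Then
$$
b=-\tfrac12\langle w,\overline X+\overline Y\rangle+\tfrac12(\bar r_+-\bar r_-).
$$
We show that $\bar r_+-\bar r_-=o_P(1)$. For MD and MDP it is zero. Otherwise let $p=p^0+\delta$, so that
$$
\bar r_\pm=\sum_{i\in C_\pm}p_ir_i-\langle\delta_\pm,(\eta+G\delta)_\pm\rangle .
$$
By (12) and (16), the inner product is the same for both classes up to $o_P(1)$. For SVM the sum is exactly the same, because every point with $p_i>0$ has the minimal margin.

For $\mathrm{DWD}_q$, by (7), the sum is $\Psi_\pm(\delta)=K\sum_{i\in C_\pm}(p_i^0+\delta_i)^{1-\rho}$. With $K$ held fixed this function is concave. By Section 6.1, its gradient on $\mathcal C$ has norm $O_P(d^{1/2})$ at both $\delta$ and $\delta'$, and $\|\delta-\delta'\|=o_P(d^{-1/2})$. Thus $\Psi_\pm(\delta)=\Psi_\pm(\delta')+o_P(1)$. Taylor's formula gives
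$$
\Psi_\pm(\delta')=Kn^\rho-\tfrac12\rho(1-\rho)Kn^{1+\rho}\|\delta'_\pm\|^2(1+o_P(1)).
$$
Here $Kn^{1+\rho}=O_P(d)$ and $\|\delta'_\pm\|^2=t^2nU_1/s_1^2+o_P(1/d)$. So the two sums differ by $o_P(1)$.

*The errors.* Let $\overline Z=N^{-1}\sum_iZ_i$. We have $e_\pm(w)=\Phi(-z_\pm(w))$, where
$$
z_\pm(w)=\frac{L_\pm(w)}{(w^\top\Sigma w)^{1/2}},\qquad
L_\pm(w)=\tfrac12\langle w,v\rangle\mp\langle w,\overline Z\rangle\pm\tfrac12(\bar r_+-\bar r_-).
$$
The vector $\overline Z$ has covariance matrix $\Sigma/N$ and is independent of $(u,R)$. Since $\|R\delta\|=O_P(1)$, we get $\langle R\delta,\overline Z\rangle=o_P(1)$. Therefore
$$
L_\pm(u)=\frac{a_0}2(1+o_P(1)),\qquad L_\pm(w)-L_\pm(u)=-\frac{tNa_1}{2s_1}+o_P(1).
$$

Given $u$, the coordinates of $(\eta,R^\top\Sigma u)$ in an orthonormal basis of $\mathcal C$ are independent Gaussian pairs. With (11) this gives $\|R^\top\Sigma u\|=O_P(d^{1/2})$ and $\langle\eta,R^\top\Sigma u\rangle=NU_2+o_P(d)$. Also $\|R^\top\Sigma R/s_2-I\|=o_P(1)$, by (b) for Gaussian data with covariance matrix $\Sigma^2$. Hence
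$$
w^\top\Sigma w-u^\top\Sigma u=-\frac{2tNU_2}{s_1}+\frac{t^2NU_1s_2}{s_1^2}+o_P(1).
$$

Both changes are $O_P(1)$, whereas $L_\pm(u)$, $u^\top\Sigma u$ and $z_\pm(u)^2\sim a_0^2/(4U_1)$ are of order $d/n\to\infty$. So $e_\pm(w)\to0$ and $z_\pm(w)/z_\pm(u)\to1$ in probability. Using $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$,
$$
\log\frac{e_\pm(w)}{e_\pm(u)}=\frac{z_\pm(u)^2-z_\pm(w)^2}2+o_P(1)
=\frac{Na_0^2}{4s_1U_1}\Big(\frac{ta_1}{a_0}-\frac{tU_2}{U_1}+\frac{t^2s_2}{2s_1}\Big)+o_P(1).
$$
The bracket equals $s_2(t^2-2t\,t_d^\circ)/(2s_1)$. Since $N\gamma=4$, (1) and (10) give $Na_0^2s_2/(8s_1^2U_1)\to\Lambda$. ∎

## 7 Conclusions

The four methods agree on the limiting simplex but respond differently to the fluctuations around it. For balanced classes, the index $\kappa$ and the angle $\theta$ decide which response is best. The ranking familiar from simulations corresponds to small $\kappa$, and it is reversed for large $\kappa$, where data piling is beneficial. DWD lies between the two extremes and is never last. For growing Gaussian samples the best equivariant accuracy is attained by an explicit combination of MD and MDP.

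Our results do not cover the limits $\theta=0$ and $\theta=\pi/2$, and they do not separate SVM from MDP. The lower bound and the ratios of error rates are proved only for Gaussian data in Setting II.
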